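\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{example*}{Example}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\newtheorem*{claim*}{Claim}
\theoremstyle{plain}
\newtheorem{cor}{Corollary}

\newcommand{\Perp}{\mathrel{\perp\mkern-10mu\perp}}
\newcommand{\AGG}{\mathbf{AGG}_{\mathcal{M}}}
\newcommand{\GG}{GG_{\mathcal{M}\sigma}}

\title{Non-Completeness of Abstract Ground Graphs:\\
A Counterexample with a Single Dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{lee2015} proved that the \emph{abstract ground graph} (AGG) of a
\emph{relational causal model} (RCM), in both its original and its revised
form, is \emph{not complete} for relational \emph{d}-separation. We give a
simpler proof. Our model has one dependency, which joins two attributes of the
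same entity. Every ground graph is therefore a union of disjoint edges, and no
analysis of skeletons is needed. The AGG still misses a marginal independence,
because \emph{intersectability is not transitive}. The proof works for every
choice of cardinalities, and it extends to skeletons of arbitrarily large
minimum degree.
\end{abstract}

\section{INTRODUCTION}

Causal reasoning with a directed acyclic graph rests on \emph{d}-separation
\citep{pearl2000}. When the units under study are linked to one another, a
relational causal model (RCM, \citealp{maier2010}) specifies a whole family of
such graphs, one for each network of units. Relational \emph{d}-separation asks
for separation in every member of the family. \citet{maier2013b} proposed to
decide it on one lifted graph, the abstract ground graph (AGG), and
\citet{maier2013a} built a structure learning algorithm on that proposal.
\citet{lee2015} revised the edges of the AGG and proved, as their main result,
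that neither version captures every relational \emph{d}-separation. They went on
to study learning under weaker faithfulness conditions \citep{lee2016a} and
under a different semantics of paths \citep{lee2016b}.

\paragraph{Motivation and Contributions}
The only earlier proof of non-completeness that we know of is the counterexample
of \citet{lee2015}, which \citet{ahsan2022} restate in a more general form. It
has five entity classes, three relationship classes (two of them ternary), and
two dependencies with paths of lengths nine and five. Its key step is to show
that, when all cardinalities are $\mathsf{one}$, only one configuration of a
skeleton can carry a certain collider. This paper contributes the following:
(i) We prove the same theorem without any such step, using two entity classes,
two binary relationship classes, and one dependency with a path of length one;
and (ii) We show that the failure depends neither on cardinality constraints nor
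on entities of low degree. We take only definitions from earlier work, and prove
everything else.

\section{PRELIMINARIES}

Our definitions and notation are those of \citet{maier2014} and \citet{lee2015}.

\begin{defn}
A \emph{relational schema} $\mathcal{S}$ lists entity classes, relationship
classes (tuples of distinct entity classes), the attributes of each class, and a
value $\mathsf{card}(R,E)\in\{\mathsf{one},\mathsf{many}\}$ for each entity
class $E$ in a relationship class $R$. A \emph{skeleton}
$\sigma\in\Sigma_{\mathcal{S}}$ is a graph with a set $\sigma(I)$ of
\emph{items} for each class $I$. Its edges join each $r\in\sigma(R)$ to one
entity of each class in $R$. If $\mathsf{card}(R,E)=\mathsf{one}$, no entity in
$\sigma(E)$ has two neighbors in $\sigma(R)$.
\end{defn}

\subsection{RELATIONAL CAUSAL MODEL}

\begin{defn}
A \emph{relational path} $P=[P_1,\dotsc,P_{|P|}]$ alternates between entity and
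relationship classes, each entity class belonging to the relationship classes
next to it. It has no segment $[E,R,E]$, and it has a segment $[R,E,R]$ only if
$\mathsf{card}(R,E)=\mathsf{many}$. Its \emph{perspective} is $P_1$.
\end{defn}

We write $P^{i:j}$ for $[P_i,\dotsc,P_j]$ and $\tilde{P}$ for the reversal of
$P$. A \emph{relational variable} $P.X$ pairs $P$ with an attribute $X$ of its
last class. A \emph{dependency} has the form $D.X\rightarrow[I].Y$, where $D$ is
a relational path of perspective $I$. An RCM
$\mathcal{M}=\langle\mathcal{S},\mathbf{D}\rangle$ consists of a schema and a
set $\mathbf{D}$ of dependencies that creates no directed cycle among the
attributes.

\subparagraph{Terminal Set and Ground Graph}
Fix a skeleton $\sigma$ and a base $b\in\sigma(P_1)$. Put $P^{1:1}|_b=\{b\}$.
For $\ell>1$, let $P^{1:\ell}|_b$ consist of the items of class $P_\ell$ that
have a neighbor in $P^{1:\ell-1}|_b$ and lie in no $P^{1:k}|_b$ with $k<\ell$.
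The last of these sets is the \emph{terminal set} $P|_b$. The exclusion of
earlier items is known as \emph{bridge burning semantics}. By definition,
\begin{equation}
P|_b\cap P'|_b=\emptyset\quad\text{whenever $P$ is a proper prefix of $P'$.}
\label{eq:bbs}
\end{equation}
The \emph{ground graph} $\GG$ has a vertex $i.X$ for each item $i$ and each
attribute $X$ of its class. It has an edge $i.X\rightarrow j.Y$ exactly when
$i\in D|_j$ for some dependency $D.X\rightarrow[I].Y$. We write
$P.X|_b=\{i.X\mid i\in P|_b\}$, and take unions for sets of relational
variables.

\section{REASONING WITH AN RCM}

Below, `$\Perp$' denotes ordinary \emph{d}-separation. We need only two of its
immediate properties. Two sets of vertices with no path between them are
\emph{d}-separated. A path $u\leftarrow w\rightarrow v$ that avoids the
conditioning set is \emph{d}-connecting.

\begin{defn}[Relational \emph{d}-separation]
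For disjoint sets $\mathbf{U},\mathbf{V},\mathbf{W}$ of relational variables of
perspective $B$, we write
$(\mathbf{U}\perp\mathbf{V}\mid\mathbf{W})_{\mathcal{M}}$ if
$(\mathbf{U}|_b\Perp\mathbf{V}|_b\mid\mathbf{W}|_b)_{\GG}$ for every
$\sigma\in\Sigma_{\mathcal{S}}$ and every $b\in\sigma(B)$.
\end{defn}

\subsection{ORIGINAL ABSTRACT GROUND GRAPHS}

Distinct paths $P$ and $P'$ of one perspective are \emph{intersectable} if
$P|_b\cap P'|_b\neq\emptyset$ for some skeleton and some base
$b$.\footnote{\citet{maier2014} uses a syntactic test: the two paths have the
same first class and the same last class, and neither is a prefix of the other.
The test agrees with the definition on all three pairs of paths in our
counterexample, so either may be used.} The vertices of $\AGG$ are the
relational variables, together with an \emph{intersection variable}
$P.X\cap P'.X$ for each unordered pair $P.X,P'.X$ with intersectable paths.

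For a path $D$ that starts at the last class of $Q$, let $Q\bowtie D$ be the set
of valid paths among the concatenations
\[
Q^{1:|Q|-i}+D^{i:|D|},\qquad\text{where }\tilde{Q}^{1:i}=D^{1:i}.
\]
For each dependency $D.X\rightarrow[I].Y$, each relational variable $Q.Y$, and
each $P\in Q\bowtie D$, the original AGG has the edges
\begin{align}
P.X&\rightarrow Q.Y,\nonumber\\
P.X\cap P'.X&\rightarrow Q.Y
  &&\text{for every $P'$ intersectable with $P$,}\label{eq:out}\\
P.X&\rightarrow Q.Y\cap Q'.Y
  &&\text{for every $Q'$ intersectable with $Q$.}\label{eq:in}
\end{align}
A query is put to the AGG after replacing each set $\mathbf{U}$ by
$\bar{\mathbf{U}}$, which consists of $\mathbf{U}$ and all intersection
variables that involve a member of $\mathbf{U}$.

\subsection{REVISED ABSTRACT GROUND GRAPHS}

\begin{defn}[Co-intersectability, \citealp{lee2015}]
Let $P\in Q\bowtie D$, and let $P'$ be intersectable with $P$. The tuple
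$\langle Q,D,P,P'\rangle$ is \emph{co-intersectable} if
$D|_j\cap P|_b\cap P'|_b\neq\emptyset$ for some skeleton, some base $b$, and
some $j\in Q|_b$.
\end{defn}

The revised AGG includes the edge \eqref{eq:out} when $\langle Q,D,P,P'\rangle$
is co-intersectable, and the edge \eqref{eq:in} when
$\langle P,\tilde{D},Q,Q'\rangle$ is co-intersectable. It drops the other edges
of these two types, and otherwise agrees with the original AGG.

\section{NON-COMPLETENESS OF AGG FOR RELATIONAL D-SEPARATION}

The AGG is \emph{complete} for relational \emph{d}-separation if, for every
model and every query,
\[
(\mathbf{U}\perp\mathbf{V}\mid\mathbf{W})_{\mathcal{M}}\;\Rightarrow\;
(\bar{\mathbf{U}}\Perp\bar{\mathbf{V}}\mid\bar{\mathbf{W}})_{\AGG}.
\]
Like \citet{lee2015}, we refute this with a \emph{d}-connecting path that ends
at an intersection variable, and whose edges can be realized separately but not
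together. What is new is the obstruction to realizing them together, which here
is just \eqref{eq:bbs}.

\subsection{A COUNTEREXAMPLE}\label{sub:counterexample}

We take two paths $P$ and $P'$ that never meet, and a third path $Q$ that can
meet each of them.

\begin{example*}
Let $\mathcal{S}$ have entity classes $E_1,E_2$ and two relationship classes
$R_1,R_2$, each between $E_1$ and $E_2$. The cardinalities are arbitrary. The
class $E_2$ has attributes $X$ and $Y$, and the only dependency of $\mathcal{M}$
is
\[
[E_2].X\rightarrow[E_2].Y.
\]
Consider the following paths, which are valid for all cardinalities:
\begin{itemize}
\item $P=[E_1,R_1,E_2]$,
\item $P'=[E_1,R_1,E_2,R_2,E_1,R_1,E_2]$, and
\item $Q=[E_1,R_2,E_2]$.
\end{itemize}
\end{example*}

The first claim comes from the following path in the AGG:
\begin{equation}
P.Y\cap Q.Y\;\leftarrow\;Q.X\;\rightarrow\;Q.Y\cap P'.Y.\label{eq:fork}
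\end{equation}

\begin{claim}\label{clm:agg}
$(\overline{P.Y}\not\Perp\overline{P'.Y}\mid\emptyset)_{\AGG}$, for both the
original and the revised AGG.
\end{claim}
\begin{proof}
See Appendix.
\end{proof}

In a ground graph, however, nothing connects two different entities.

\begin{claim}\label{clm:ground}
$(P.Y\perp P'.Y\mid\emptyset)_{\mathcal{M}}$.
\end{claim}
\begin{proof}
See Appendix.
\end{proof}

Together, the two claims give the theorem of \citet[Corollary~1]{lee2015}.

\begin{cor}\label{cor:main}
Neither the original nor the revised abstract ground graph is complete for
relational d-separation.
\end{cor}

\subsection{SCOPE OF THE COUNTEREXAMPLE}

The following observations are not needed for Corollary~\ref{cor:main}.

\paragraph{Conditioning}
Both claims remain true if we condition on $P.X$, on $P'.X$, or on both. The
ground graphs contain no path to be opened, and the augmented conditioning set
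contains no vertex of \eqref{eq:fork}.

\paragraph{Degree of a Skeleton}
\citet{ahsan2022} attribute the earlier counterexample to its one-to-one
relationships. Their Proposition~1 asserts that the AGG is sound and complete
when every entity in the skeleton has degree greater than one. The next claim
shows that, with the definitions above, no such bound ensures completeness. Our
paths have at most six hops, so this also applies to AGGs truncated at any hop
threshold $h\geq6$.

\begin{claim}\label{clm:degree}
Let all cardinalities be $\mathsf{many}$, and let $d\geq1$. Claims \ref{clm:agg}
and \ref{clm:ground} still hold if $\Sigma_{\mathcal{S}}$ is restricted, in all
definitions, to skeletons in which each of $R_1$ and $R_2$ links every entity to
at least $d$ others.
\end{claim}
\begin{proof}
See Appendix.
\end{proof}

\paragraph{Need for Co-intersectability}
\citet[Example~1]{lee2015} motivate their revision with an edge of the original
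AGG that no ground graph realizes. Our schema gives such an edge as well. Let
all cardinalities be $\mathsf{one}$, give $E_1$ an attribute $Z$, and add the
dependency $Q.X\rightarrow[E_1].Z$. For $S=[E_1,R_1,E_2,R_2,E_1]$, taking $i=3$
shows that $P\in S\bowtie Q$. The original AGG therefore has the edge
$P.X\cap Q.X\rightarrow S.Z$. To realize it, we would need $j\in S|_b$ and an
entity in $Q|_j\cap Q|_b$. That entity is linked by $R_2$ to both $j$ and $b$,
so $j=b$. But $b\notin S|_b$ by \eqref{eq:bbs}.

\section{CONCLUDING REMARKS}

The AGG fails to be complete even for a model in which no item influences any
other. The single vertex $Q.X$ stands for many ground vertices, and the AGG
treats two edges out of it as having a common source even when their ground
sources are always different. Testing edges one at a time, as co-intersectability
does, cannot detect this, since each edge of \eqref{eq:fork} is realized in some
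ground graph. The example concerns completeness only. It does not bear on
soundness, or on the adjacency- and orientation-faithfulness conditions that
\citet{lee2015} formulate for relational variables.

\section*{APPENDIX}

We begin with the two claims of Section~\ref{sub:counterexample}. They form the
entire proof of Corollary~\ref{cor:main}.

\begin{claim*}
$(\overline{P.Y}\not\Perp\overline{P'.Y}\mid\emptyset)_{\AGG}$, for both the
original and the revised AGG.
\end{claim*}
\begin{proof}
Consider the two cycles
\[
\sigma_1:\; b\overset{R_1}{\text{---}}c\overset{R_2}{\text{---}}b,
\qquad\quad
\sigma_2:\; b\overset{R_1}{\text{---}}c'\overset{R_2}{\text{---}}b'
\overset{R_1}{\text{---}}c\overset{R_2}{\text{---}}b,
\]
where $b,b'$ have class $E_1$, $c,c'$ have class $E_2$, and each link is a
relationship of the class shown. Every entity takes part in exactly one
relationship of each class, so both cycles are skeletons for any cardinalities.
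In $\sigma_1$ we have $Q|_b=P|_b=\{c\}$, and in $\sigma_2$ we have
$Q|_b=P'|_b=\{c\}$. Thus $Q$ is intersectable with each $T\in\{P,P'\}$.

The dependency has path $D=\tilde{D}=[E_2]$, so $Q\bowtie D=\{Q\}$. By
\eqref{eq:in}, the original AGG has the edge $Q.X\rightarrow Q.Y\cap T.Y$ for
both choices of $T$. Since $\tilde{D}|_c=\{c\}$, the same skeletons with $j=c$
show that $\langle Q,\tilde{D},Q,T\rangle$ is co-intersectable. So the revised
AGG has these two edges too. They form the path \eqref{eq:fork}, which has no
collider and joins a member of $\overline{P.Y}$ to a member of
$\overline{P'.Y}$.
\end{proof}

\begin{claim*}
$(P.Y\perp P'.Y\mid\emptyset)_{\mathcal{M}}$.
\end{claim*}
\begin{proof}
Fix any skeleton $\sigma$ and any base $b$. Every edge of $\GG$ has the form
$i.X\rightarrow i.Y$, so no path joins attributes of different items. Since $P$
is a proper prefix of $P'$, the sets $P|_b$ and $P'|_b$ share no item, by
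\eqref{eq:bbs}. Hence no path joins $P.Y|_b$ to $P'.Y|_b$.
\end{proof}

It remains to prove the extension to skeletons of large degree.

\begin{proof}[Proof of Claim~\ref{clm:degree}]
The proof of Claim~\ref{clm:ground} covers every skeleton. For
Claim~\ref{clm:agg}, replace each entity of $\sigma_1$ and $\sigma_2$ by $d$
copies. Replace each relationship by $d^2$ relationships of the same class, one
for each pair of copies of its two entities. The resulting skeletons meet the
degree bound. Take a copy of $b$ as the base. In the first skeleton, $P$ and $Q$
both reach the copies of $c$. In the second, $Q$ reaches the copies of $c$,
while $P'$ reaches the copies of $c'$, then of $b'$, then of $c$, without
revisiting an item. The proof of Claim~\ref{clm:agg} now applies, with any copy
of $c$ as $j$.
\end{proof}

\end{document}
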